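# Sparse Extreme Multi-label Learning under an Unknown Rotation: Minimax Rates and Oracle Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu & Shen (2019) study the oracle property of SLEEC in a model where the label embedding is an entrywise sparse linear function of the features plus Gaussian noise. However, SLEEC determines its embedding at best up to a rotation, and rotations destroy entrywise sparsity. We determine what the unknown rotation costs in this model when the noise level $\sigma$ is known. With $n$ samples, $d$ features, embedding dimension $\varpi$ and $s$ nonzero coefficients, we estimate the embedding up to rotation, for every design, with mean squared error of order
$$\frac{\sigma^2}{n}\Big(H+\sqrt{\varpi(s\wedge\varpi)H}\Big),\qquad H=s\log\frac{e^2(s\wedge\varpi)d}{s}.$$
This rate is minimax optimal under restricted isometry when $s\ge2$, $2\le\varpi\le d$ and $d\ge512$. Under a separation condition and a lower bound on the singular values of the signal, the same estimator attains the rate $\sigma^2s/n$ of an oracle that knows both the support and the rotation. The main tool is a pair of dimension-free bounds on the divergence between noncentral Wishart laws, which match for rank at most $\varpi/2$. Our estimator is not computationally efficient. Under the bipartite planted clique conjecture, no efficient estimator attains its rate in general.

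## 1. Introduction

Extreme multi-label learning selects a few relevant labels for an instance from a very large collection. Embedding methods make this feasible by compressing the label vectors and regressing the compressed vectors on the features. SLEEC (Bhatia et al., 2015) chooses the embedding to preserve inner products between nearby label vectors, and predicts by nearest neighbors. Liu & Shen (2019) equip its regression step with a nonconvex penalty (Fan & Li, 2001). They ask how fast the sparse regressors can be learned, and whether one can match an oracle.

Their analysis treats the coordinates of the embedding as given. But the embedding step sees only inner products, so its output is defined at best up to an orthogonal map. Even if a sparse coordinate system exists, SLEEC need not return it. The rotation is irrelevant to nearest-neighbor prediction, yet it hides the sparsity, and its action on the signal has up to order $\varpi(s\wedge\varpi)$ free parameters.

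Existing theory suggests two remedies. The group lasso ignores the coordinate system and can pay $\varpi$ per active feature (Lounici et al., 2011). Alternatively, one can estimate the rotation, as in dictionary learning (Spielman et al., 2012) and factor rotation (Rohe & Zeng, 2023; Cui et al., 2026). These works concern regimes in which the rotation is recoverable. For arbitrary sparse coefficients, the minimax theory of Klopp et al. (2019) concerns the product of the dictionary and the coefficients, and pays for all dictionary parameters. Nuisance directions are known to cost less in some special problems: signal detection (Ingster & Suslina, 2003), one-sided singular subspace estimation (Cai & Zhang, 2018) and clustering (Even et al., 2024). Pumir et al. (2021) use Gram matrices to recover an unstructured point cloud from many rotated copies. To our knowledge, neither the minimax rate for sparse regressors up to rotation nor the divergence bounds below were known.

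We first show that, for rank at most $\varpi/2$, the statistical distance between two randomly rotated noisy embeddings $A$ and $B$ is, up to constants,
$$\big\|(A^TA+\varpi\sigma^2I)^{1/2}-(B^TB+\varpi\sigma^2I)^{1/2}\big\|_F/\sigma .$$
We then prove, without any rank restriction, that a model with $s$ coefficients has metric dimension $\mathcal O(s)$ in this distance at the relevant scales. It follows that the price of the rotation is the *geometric mean* of its number of parameters and the usual sparse complexity $H$. For strong, identifiable signals, both this price and the logarithmic factor disappear.

§2 introduces the model, and §3 defines the estimator. §4 proves the divergence bounds, the minimax rate and the oracle risk bound. §5 discusses computation, and §6 concludes. The paper is theoretical and reports no experiments.

## 2. Preliminaries

Let $X\in\mathbb R^{d\times n}$ be a fixed input matrix and $Y$ the label matrix. SLEEC finds $Z\in\mathbb R^{\varpi\times n}$ by fitting selected entries of $Y^TY$ with those of $Z^TZ$. Its objective is unchanged when $Z$ is replaced by $OZ$ for an orthogonal $O$; we call all such $O$ rotations. We therefore consider the model
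$$Z=O(V^*X+W), \tag{1}$$
where $V^*\in\mathbb R^{\varpi\times d}$, the entries of $W$ are i.i.d. $N(0,\sigma^2)$ with $\sigma$ known, and $O$ is unknown. The model of Liu & Shen (2019) is the case $O=I$.

Our estimators use only the noncentral Wishart matrix $G=Z^TZ$, so the upper bounds allow $O$ to depend on the data. The lower bounds already hold for nonrandom $O$. We write $P_A$ for the law of $O(A+W)$ when $O$ is uniformly distributed and independent of $W$.

The loss is the Procrustes distance $\operatorname{dist}(A,B)=\min_O\|A-OB\|_F$. It controls the distances used in prediction, since the columns of $A$ and $B$ satisfy
$$\sum_{i,j}(\|a_i-a_j\|-\|b_i-b_j\|)^2\le 2n\operatorname{dist}^2(A,B).$$

For $\tau\ge0$, define
$$\Phi_\tau(A)=(A^TA+\tau\sigma^2I)^{1/2},\qquad \Delta_\tau(A,B)=\|\Phi_\tau(A)-\Phi_\tau(B)\|_F .$$
We abbreviate $\Phi_A=\Phi_\varpi(A)$ and $\Delta=\Delta_\varpi$. Let $x_i$ and $y_j$ be the eigenvalues of $A^TA$ and $B^TB$, and let $p_{ij}$ be the squared inner products of their orthonormal eigenvectors. The matrix $(p_{ij})$ is doubly stochastic, and
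$$\Delta_\tau^2(A,B)=\sum_{i,j}p_{ij}\Big(\sqrt{x_i+\tau\sigma^2}-\sqrt{y_j+\tau\sigma^2}\Big)^2. \tag{2}$$
Hence $\Delta_\tau^2\le(\varpi/\tau)\Delta^2$ for $0<\tau\le\varpi$. Moreover, with $\|\cdot\|_*$ the nuclear norm,
$$\operatorname{dist}^2(A,B)=\|A\|_F^2+\|B\|_F^2-2\|\Phi_0(A)\Phi_0(B)\|_*\le\Delta_0^2(A,B). \tag{3}$$
For symmetric matrices, the identity $\Psi^2-\Phi^2=\Psi(\Psi-\Phi)+(\Psi-\Phi)\Phi$ gives
$$\langle\Theta,\Psi^2-\Phi^2\rangle\le(\|\Psi\Theta\|_F+\|\Phi\Theta\|_F)\|\Psi-\Phi\|_F. \tag{4}$$

We denote the number of nonzero entries by $\|\cdot\|_0$. Put $H(0)=0$ and
$$H(k)=k\log\big(e^2(k\wedge\varpi)d/k\big),\qquad 1\le k\le\varpi d.$$
This function is increasing, and $H(k)\ge2k$. Logarithms are natural, and $c,C$ denote positive universal constants. Some statements use the restricted isometry condition
$$\kappa^{-1}n\|u\|^2\le\|X^Tu\|^2\le\kappa n\|u\|^2\quad\text{whenever }\|u\|_0\le3s. \tag{5}$$
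In all proofs we rescale to $\sigma=1$.

## 3. The Proposed Estimator

The estimator compares candidates in pairs and never fits a rotation. Given $A,B\in\mathbb R^{\varpi\times n}$, let $\Theta_{A,B}$ be the unique symmetric solution of
$$(\Phi_A+\Phi_B)\Theta+\Theta(\Phi_A+\Phi_B)=2(\Phi_B-\Phi_A). \tag{6}$$
The evidence for $B$ against $A$ is
$$T(A,B)=\big\langle\Theta_{A,B},\,G-(\Phi_A^2+\Phi_B^2)/2\big\rangle=-T(B,A).$$

Choose one support $S\subseteq[\varpi]\times[d]$ from each class of supports modulo row permutations. There are at most $\binom{(k\wedge\varpi)d}{k}\le e^{H(k)}$ classes of size $k$. For each chosen $S$, let $\mathcal N_S$ be a maximal set of matrices supported in $S$ whose distinct members satisfy $\Delta(VX,V'X)\ge\sigma\sqrt{|S|}$. Set $\mathcal N_\emptyset=\{0\}$. These sets are countable by Lemma 3 below.

A *candidate* is a pair $v=(S,V)$ with $V\in\mathcal N_S$. Inside $T$ and $\Delta$ it stands for $VX$. Its penalty is $\mathscr P(v)=K\sigma^2H(|S|)$, where $K$ is a universal constant fixed in §4. Define
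$$\mathcal L(u)=\mathscr P(u)+\sup_v\{T(u,v)-\mathscr P(v)\}. \tag{7}$$
Our estimator $\hat u=(\hat S,\hat V)$ is the first candidate, in a fixed enumeration, with $\mathcal L(\hat u)\le\inf_u\mathcal L(u)+\sigma^2$. It does not require knowledge of $s$.

Estimation by pairwise tests goes back to Le Cam and Birgé (see Birgé, 1983), and the form of (7) is that of Baraud et al. (2017). Quadratic tests for Gaussian observations appear in Juditsky & Nemirovski (2016). The work here lies in the choice of $\Delta$ and $\Theta$, and in their analysis.

## 4. Main Theory

We begin with the information that survives the rotation.

**Theorem 1.** *If $A,B\in\mathbb R^{\varpi\times n}$ have rank at most $r\le\varpi$, then*
$$\frac{c\,\Delta_\varpi^2(A,B)}{\sigma^2}\le-2\log\int\sqrt{dP_A\,dP_B}\le KL(P_A\|P_B)\le\frac{C\,\Delta_{\varpi-r}^2(A,B)}{\sigma^2}.$$
*If $r\le\varpi/2$, all four quantities agree up to universal constants.*

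**Remark.** No condition is imposed on the size or conditioning of $A$ and $B$. For $n=1$ and $B=0$, the theorem recovers the classical detection boundary $\|A\|\asymp\sigma\varpi^{1/4}$. We do not claim that the two sides match when $r$ is close to $\varpi$.

The proof rests on two lemmas. From now on, $\lambda=1/256$.

**Lemma 1.** *Let $\delta=\Delta(A,B)$ and $\Theta=\Theta_{A,B}$. Then*
$$\|\Theta\|_{op}\le1,\qquad\langle\Theta,B^TB-A^TA\rangle=\delta^2,\qquad\|\Phi_A\Theta\|_F\le2\delta. \tag{8}$$
*If $G=(A^*+W)^T(A^*+W)$ for an arbitrary $A^*$, then*
$$\log\mathbb E\,e^{\lambda T(A,B)/\sigma^2}\le\lambda\big(34\Delta^2(A^*,A)-\delta^2/4\big)/\sigma^2. \tag{9}$$

*Proof.* Put $P=\Phi_A+\Phi_B$ and $U=\Phi_B-\Phi_A$. If $\Theta x=\theta x$, then (6) gives $\theta\,x^TPx=x^TUx$, so $|\theta|\le1$. The second claim follows from $\Phi_B^2-\Phi_A^2=(PU+UP)/2$. Squaring (6) gives
$$4\delta^2=2\|P\Theta\|_F^2+2\|P^{1/2}\Theta P^{1/2}\|_F^2.$$
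Since $\Phi_A\Theta=(P\Theta-U\Theta)/2$, the third claim follows.

Let $\varepsilon=\Delta(A^*,A)$. Then $\|\Phi_{A^*}\Theta\|_F\le2\delta+\varepsilon$. Because $\mathbb EG=\Phi_{A^*}^2$, Eq. (4) yields
$$\mathbb ET(A,B)\le(4\delta+\varepsilon)\varepsilon-\delta^2/2\le33\varepsilon^2-3\delta^2/8.$$
For $z\sim N(a,1)$ and $|x|\le1/4$,
$$\log\mathbb Ee^{x(z^2-a^2-1)}=-\tfrac12\log(1-2x)-x+\frac{2a^2x^2}{1-2x}\le4x^2(1+a^2).$$
Diagonalizing $\Theta$, we obtain
$$\log\mathbb Ee^{\lambda(T-\mathbb ET)}\le4\lambda^2\|\Phi_{A^*}\Theta\|_F^2\le\lambda^2(32\delta^2+8\varepsilon^2).$$
Combining this with the bound on $\mathbb ET$ proves (9). □

For the next lemma, suppose $r<\varpi$ and put $\nu=\varpi-r$. After separate rotations, the last $\nu$ rows of $A$ and $B$ vanish, and we regard both as $r\times n$ matrices. A further rotation of $B$ makes $AB^T$ symmetric positive semidefinite. Define
$$E=B-A,\qquad\Sigma=(A+B)(A+B)^T,\qquad\mathcal E=\operatorname{tr}\big(E^T\Sigma(\Sigma+\nu\sigma^2I)^{-1}E\big).$$
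With this alignment, $\|E\|_F=\operatorname{dist}(A,B)$ and $EE^T\preceq\Sigma$.

**Lemma 2.** $KL(P_A\|P_B)\le30\,\mathcal E/\sigma^2$.

*Proof.* Let $A_t=A+tE$, and let $\psi_t$ be the $t$-derivative of the log density of $P_{A_t}$. It is a function of $G$ and grows at most linearly in $\|Z\|_F$, which justifies the differentiations below.

The key fact is that a change of mean can be traded for a change of covariance in the $\nu$ rows without signal. Let $W_1$ be the first $r$ rows of $W$, and $W_0$ the remaining rows. For any $F$ and symmetric $D$ such that
$$A_t^TE+E^TA_t=A_t^TF+F^TA_t+D, \tag{10}$$
we claim that, under $P_{A_t}$,
$$\psi_t=\mathbb E[\xi\mid G],\qquad\xi=\langle F,W_1\rangle+\frac{\langle D,W_0^TW_0-\nu I\rangle}{2\nu}. \tag{11}$$

To prove this, take $\Lambda\succeq0$, and set $J=I-(I+\Lambda)^{-1}$ and $g=e^{-\langle\Lambda,G\rangle/2}$. Gaussian integration gives
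$$\mathbb Eg=\det(I+\Lambda)^{-\varpi/2}e^{-\langle J,A_t^TA_t\rangle/2}.$$
Under the law tilted by $g$, the matrix $W_1$ has mean $-A_tJ$, and the rows of $W_0$ are $N(0,I-J)$. Therefore
$$\mathbb E[\xi g]=-\tfrac12\langle J,A_t^TF+F^TA_t+D\rangle\,\mathbb Eg=\partial_t\mathbb Eg=\mathbb E[\psi_tg].$$
Uniqueness of Laplace transforms proves (11).

For $0<t<1$, put $u=t\wedge(1-t)$, $\theta=\nu u$ and $N=A_tA_t^T$. Since $AB^T\succeq0$, we have $u^2\Sigma\preceq N\preceq\Sigma$. Choose
$$F=N(N+\theta I)^{-1}E,\qquad D=\theta A_t^T(N+\theta I)^{-1}E+\theta E^T(N+\theta I)^{-1}A_t .$$
These satisfy (10). As $EE^T\preceq N/u^2$, we get $\|D\|_{op}\le2\theta/u=2\nu$. Using $2\theta\le\nu$ and the operator monotonicity of $x/(x+\theta)$,
$$v_t:=\|F\|_F^2+\frac{\|D\|_F^2}{2\nu}\le\operatorname{tr}\big(E^TN(N+\theta I)^{-1}E\big)\le\frac{\mathcal E}{u}.$$

Now apply Jensen's inequality to (11), and use $-\log(1-x)-x\le x^2/(2-2|x|)$ for $|x|<1$. This gives
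$$\log\mathbb E_{P_{A_t}}e^{-b\psi_t}\le\frac{b^2v_t}{2(1-2b)},\qquad0<b<\tfrac12 .$$
Let $f(t)=KL(P_A\|P_{A_t})$. The variational inequality for relative entropy yields
$$f'(t)=-\mathbb E_{P_A}\psi_t\le\inf_b\Big\{\frac{f(t)}b+\frac{bv_t}{2(1-2b)}\Big\}=2f(t)+\sqrt{2v_tf(t)}.$$
Apply Grönwall's inequality to $\sqrt{f+\epsilon}$ and let $\epsilon\to0$. We obtain
$$\sqrt{f(1)}\le e\int_0^1\sqrt{v_t/2}\,dt\le2e\sqrt{\mathcal E},$$
and $4e^2<30$. □

*Proof (of Theorem 1).* Write $T=T(A,B)$. By Cauchy–Schwarz, antisymmetry and (9),
$$\Big(\int\sqrt{dP_A\,dP_B}\Big)^2\le\mathbb E_{P_A}e^{\lambda T}\,\mathbb E_{P_B}e^{-\lambda T}\le e^{-\lambda\Delta^2(A,B)/2}.$$
This is the first inequality. The second is Jensen's inequality. For $r=\varpi$, the third follows from $KL\le\operatorname{dist}^2/2$ and (3). For $r<\varpi$, it suffices by Lemma 2 to prove $\mathcal E\le28\Delta_\nu^2(A,B)$.

Put $M=A+B$ and $R=(\Sigma+\nu I)^{-1}$. The matrix $Q=ME^T=BB^T-AA^T$ is symmetric. Let $\mathcal F=\|QR^{1/2}\|_F^2$ and $\Theta=M^TRE+E^TRM$. Since $B^TB-A^TA=(M^TE+E^TM)/2$,
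$$\langle\Theta,B^TB-A^TA\rangle=\mathcal E+\mathcal F.$$
Both $R^{1/2}M$ and $R^{1/2}E$ are contractions. Consequently,
$$\nu\|\Theta\|_F^2\le4\mathcal E,\qquad\|M\Theta\|_F=\|\Sigma RE+QRM\|_F\le\sqrt{\mathcal E}+\sqrt{\mathcal F}.$$
Also $E\Theta=QRE+EE^TRM$, where $\|QRE\|_F^2\le\mathcal F$ and
$$\|EE^TRM\|_F^2=\operatorname{tr}\big[(E^T\Sigma RE+\nu E^TRE)\,E^TR\Sigma RE\big]\le2\mathcal E.$$
As $A=(M-E)/2$, these bounds imply
$$\|\Phi_\nu(A)\Theta\|_F^2=\|A\Theta\|_F^2+\nu\|\Theta\|_F^2\le7(\mathcal E+\mathcal F),$$
and the same holds for $B$. Eq. (4) now gives $\mathcal E+\mathcal F\le28\Delta_\nu^2(A,B)$.

The last assertion follows from $\Delta_\nu^2\le(\varpi/\nu)\Delta^2$. □

We next determine the rate of convergence. Let $q(A)$ be the number of eigenvalues of the $\varpi\times\varpi$ matrix $AA^T$ that are smaller than $\varpi\sigma^2$, zeros included.

**Theorem 2.** *Consider model (1).*

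*(i) For every $X$ and $V^*$, every fixed $V$ and every $t\ge1$, with probability at least $1-e^{-t}$,*
$$\Delta^2(\hat VX,V^*X)+\sigma^2H(|\hat S|)\le C\big\{\Delta^2(VX,V^*X)+\sigma^2H(\|V\|_0)+\sigma^2t\big\}.$$

*(ii) For every $X$, if $\|V^*\|_0\le s$ with $1\le s\le\varpi d$, and $q=q(V^*X)\le\varpi$, then*
$$\mathbb E\operatorname{dist}^2(\hat VX,V^*X)\le C\sigma^2\Big(H(s)+\sqrt{\varpi(s\wedge q)H(s)}\Big).$$

*(iii) Suppose $2\le\varpi\le d$, $d\ge512$, $2\le s\le\varpi d$, and (5) holds. Then, for some $c_\kappa>0$ depending only on $\kappa$, every estimator $\hat A(Z)$ satisfies*
$$\sup_{O,\ \|V^*\|_0\le s}\mathbb E\operatorname{dist}^2(\hat A,V^*X)\ge c_\kappa\sigma^2\Big(H(s)+\sqrt{\varpi(s\wedge\varpi)H(s)}\Big).$$

**Remark.** Dividing by $n$ gives the rate in the abstract. In the setting of (iii), the minimax risk with known rotation has order $\sigma^2H(s)$ (Raskutti et al., 2011). Thus the rotation is free in the minimax sense exactly when $\varpi(s\wedge\varpi)\lesssim H(s)$. For example, if $s=\varpi\ge\log d$, the unknown rotation raises the risk from order $\sigma^2\varpi\log d$ to order $\sigma^2\varpi^{3/2}\sqrt{\log d}$.

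Least squares over $(O,V)$ can be much worse, even with a prescribed support. Take $XX^T=nI$, $V^*=0$ and a diagonal support of size $s\le\varpi$. Choosing $O$ by Gram–Schmidt shows that the fit has expected squared norm at least $\sigma^2\sum_{j\le s}(\varpi-j+1)\ge\sigma^2\varpi s/2$.

Two further lemmas are needed. The first bounds the size of a model without counting the parameters of the rotation.

**Lemma 3.** *There is a universal $C_1$ such that, for all $X$, $S$ and $A_0\in\mathbb R^{\varpi\times n}$,*
$$\sum_{V\in\mathcal N_S}\exp\Big(-\frac{\lambda\Delta^2(A_0,VX)}{16\sigma^2}\Big)\le e^{C_1|S|}.$$

*Proof.* Let $k=|S|\ge1$ and $\rho\ge\sqrt k$. Consider any $N$ points $A=VX$, with $V\in\mathcal N_S$, within $\Delta$-distance $\rho$ of $A_0$. We show that
$$\log N\le Ck\log(2\rho/\sqrt k). \tag{12}$$

We first replace the matrix square root by a polynomial map. Put $p=\lfloor k/\varpi\rfloor$. For each point, split $U=\Phi_A-\Phi_{A_0}$ spectrally as $U_1+U_2$, where $U_1$ retains the $p$ eigenvalues of largest modulus. Then
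$$\|U_2^2\|_F\le\frac{\rho^2}{\sqrt{p+1}},\qquad U_1^2=L^TL\ \text{ for some } L\in\mathbb R^{p\times n}\text{ with }\|L\|_F\le\rho.$$
The matrix $U$ vanishes on $\ker A\cap\ker A_0$. Hence $L=\alpha A+\beta A_0$ for some $\alpha,\beta\in\mathbb R^{p\times\varpi}$. Define $\Gamma$ by
$$\Phi_{A_0}\Gamma+\Gamma\Phi_{A_0}=A^TA-A_0^TA_0-L^TL. \tag{13}$$
The pair $(\Gamma,L)$ is the value of a fixed polynomial map of degree at most four in $(V,\alpha,\beta)$. This map has $k+2p\varpi\le3k$ variables.

The right side of (13) equals $\Phi_{A_0}U+U\Phi_{A_0}+U_2^2$. Since $\Phi_{A_0}\succeq\sqrt\varpi I$, it follows that $\|\Gamma\|_F\le\rho+\rho^2/(2\sqrt k)$. Thus all the pairs lie in a Euclidean ball of radius $2\rho^2/\sqrt k$.

For two distinct points $A,A'$, let $\Theta=\Theta_{A,A'}$. By (8), $\|\Phi_{A_0}\Theta\|_F\le2\Delta(A,A')+\rho\le5\rho$. Using (8) and (13),
$$k\le\Delta^2(A,A')\le10\rho\|\Gamma-\Gamma'\|_F+2\rho\|L-L'\|_F.$$
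So the pairs are $k/(11\rho)$-separated. After rescaling, we have $N$ points in the unit ball that are $1/R$-separated, where $R=22(\rho/\sqrt k)^3$.

An affine function with independent standard Gaussian coefficients has opposite signs at $y$ and $y'$ with probability $\angle((y,1),(y',1))/\pi$. In the unit ball this is at least $\|y-y'\|/(2\pi)$. By a union bound, some $J=\lceil14R\log N\rceil$ affine functions give our points distinct strict sign patterns.

Warren's theorem (Warren, 1968) states that $J\ge m$ polynomials of degree at most $D$ in $m$ variables have at most $(4eDJ/m)^m$ strict sign patterns. Apply it with $m=3k$ and $D=4$. If $x=(\log N)/(3k)\ge1$, then $x\le\log(240eRx)$, whence $x\le2\log(240eR)$. This proves (12).

Summing over shells of width $\sqrt k$ bounds the sum in the lemma by
$$\sum_{j\ge1}\big[(2j)^Ce^{-\lambda(j-1)^2/16}\big]^k\le e^{C_1k}.\qquad\square$$

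We now fix $K=(27+5C_1)/\lambda$.

**Lemma 4.** *With $\delta=\Delta(A,B)$,*
$$\operatorname{dist}^2(A,B)\le C\delta^2+C\sigma\delta\sqrt{\varpi\min\{q(A),\operatorname{rank}A+\operatorname{rank}B\}}.$$

*Proof.* We use (2) and (3). Let $g_{ij}=|\sqrt{x_i+\varpi}-\sqrt{y_j+\varpi}|$. If $x_i\vee y_j\ge\varpi/4$, then $(\sqrt{x_i}-\sqrt{y_j})^2\le20g_{ij}^2$. Otherwise,
$$(\sqrt{x_i}-\sqrt{y_j})^2\le|x_i-y_j|\le\sqrt{5\varpi}\,g_{ij}.$$
Pairs with $x_i=y_j=0$ contribute nothing. The other pairs of the second kind have total weight $\sum p_{ij}$ at most $w$, the combined number of eigenvalues $x_i$ and $y_j$ in $(0,\varpi/4)$. Cauchy–Schwarz gives
$$\operatorname{dist}^2(A,B)\le20\delta^2+\delta\sqrt{5\varpi w}.$$

Clearly $w\le\operatorname{rank}A+\operatorname{rank}B$. Next, sort both spectra in decreasing order. By the Hoffman–Wielandt inequality for $\Phi_A$ and $\Phi_B$, at most $12\delta^2/\varpi$ indices have $x_i\ge\varpi$ and $y_i<\varpi/4$. Both ranks are at most $\varpi$, so also $w\le2q(A)+12\delta^2/\varpi$. □

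*Proof (of Theorem 2).* (i) By maximality of the nets, there is a candidate $u$ with support size $\|V\|_0$ and
$$\varepsilon:=\Delta(u,V^*X)\le\Delta(VX,V^*X)+\sqrt{\|V\|_0}.$$
Write $\delta_v=\Delta(u,v)$. Lemmas 1 and 3 give
$$\mathbb E\sum_ve^{\lambda[T(u,v)+\delta_v^2/8-\mathscr P(v)/2]}\le e^{34\lambda\varepsilon^2}\sum_{k\ge0}e^{H(k)+C_1k-\lambda KH(k)/2}\le2e^{34\lambda\varepsilon^2}.$$
Put $x=34\varepsilon^2+(t+1)/\lambda$. By Markov's inequality, with probability at least $1-e^{-t}$,
$$T(u,v)\le x-\delta_v^2/8+\mathscr P(v)/2\quad\text{for all }v.$$
On this event $\mathcal L(u)\le\mathscr P(u)+x$, whereas
$$\mathcal L(\hat u)\ge\mathscr P(\hat u)-\mathscr P(u)-T(u,\hat u)\ge\mathscr P(\hat u)/2+\delta_{\hat u}^2/8-\mathscr P(u)-x.$$
Since $\mathcal L(\hat u)\le\mathcal L(u)+1$, part (i) follows.

(ii) Taking $V=V^*$ and integrating over $t$ gives
$$\mathbb E\big[\Delta^2(\hat VX,V^*X)+H(|\hat S|)\big]\le CH(s).$$
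This implies $\mathbb E\operatorname{rank}\hat V\le Cs$. Indeed, the claim is trivial for $s\ge\varpi$. For $s<\varpi$, use $\operatorname{rank}(\hat V)\log(e^2d)\le H(|\hat S|)$ and $H(s)=s\log(e^2d)$. Now apply Lemma 4 and Cauchy–Schwarz.

(iii) Set
$$r=\Big\lfloor\frac{s\wedge\varpi}2\Big\rfloor,\qquad m=\Big\lfloor\frac s{2r}\Big\rfloor\wedge\Big\lfloor\frac d{512}\Big\rfloor,\qquad b=\Big\lfloor\frac d{2m}\Big\rfloor,\qquad N=rm.$$
Then $b\ge256$, $cs\le N\le s/2$ and $N\log b\ge cH(s)$.

Consider patterns with $r$ rows and $m$ blocks of $b$ columns. Each row selects one column in every block, and no column may be selected more than $4m$ times. At most $r/(4m)\le b/2$ columns of a block can be full, so there are at least $(b/2)^N$ patterns. View them as words in $[b]^N$. A Hamming ball of radius $N/2$ contains at most $2^Nb^{N/2}$ words. Greedy selection therefore gives at least $b^{N/4}$ patterns at mutual distance greater than $N/2$.

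Every bipartite graph of maximum degree at most $D$ has an edge signing whose signed adjacency matrix has norm at most $2\sqrt D$ (Marcus et al., 2015). Hence each selected pattern supports a sign matrix $F$ with $\|F\|_{op}\le4\sqrt m$. Distinct such matrices satisfy $N\le\|F-F'\|_F^2\le4N$.

Let $V_F=a[\,4\sqrt m\,I_r,\ F\,]$, padded with zeros. It has at most $s$ nonzero entries, and $\|V_F\|_{op}^2\le32ma^2$. Let $\iota:\mathbb R^r\to\mathbb R^\varpi$ be the inclusion. For every rotation $O$,
$$\|F'-F\|_F\le\|\iota F'-O\iota F\|_F+4\sqrt m\,\|\iota-O\iota\|_F\le\frac{\sqrt2}{a}\|V_{F'}-OV_F\|_F .$$
With $\alpha=na^2$, condition (5) gives
$$\frac{N\alpha}{2\kappa}\le\operatorname{dist}^2(V_FX,V_{F'}X)\le4\kappa N\alpha.$$

In Lemma 2 we have $\nu\ge\varpi/2$ and $\mathcal E\le\|E\|_F^2\min\{1,\|\Sigma\|_{op}/\nu\}$. All pairwise divergences are therefore at most
$$C\kappa^2N\alpha\min\{1,m\alpha/\varpi\}.$$
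Choose $\alpha=c'_\kappa\max\{\log b,\sqrt{\varpi(\log b)/m}\}$, with $c'_\kappa$ small enough that this bound is at most $(N\log b)/16$. By Fano's inequality, every test among the laws $P_{V_FX}$ has average error at least $1/4$. The maximal risk is thus at least $cN\alpha/\kappa$. Finally,
$$N\alpha=c'_\kappa\max\big\{N\log b,\sqrt{\varpi rN\log b}\big\},$$
which has the required order. □

For strong signals, the rate can be improved to that of an oracle. Let $S^*$ be the support of $V^*$, with $s=|S^*|\ge1$, and put $\ell=H(s)/s$. Define
$$\operatorname{miss}(S)=\min_\pi|S^*\setminus\pi S|,\qquad h(S)=\min_\pi|S^*\triangle\pi S|,$$
where $\pi$ ranges over row permutations. We write $\operatorname{miss}(V)$ for $\operatorname{miss}(\operatorname{supp}V)$.

**Theorem 3.** *In model (1), suppose that every $V$ with $\|V\|_0\le2s$ satisfies*
$$\Delta^2(VX,V^*X)\ge8K\sigma^2\ell\,\big\{\operatorname{miss}(V)+4(s-\|V\|_0)\big\}. \tag{14}$$
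*Then, for $t\ge1$, with probability at least $1-e^{-t}$,*
$$\Delta^2(\hat VX,V^*X)\le C\sigma^2(s+t),\qquad h(\hat S)\wedge s\le C(s+t)/\ell.$$
*If also $q(V^*X)=0$, then $\mathbb E\operatorname{dist}^2(\hat VX,V^*X)\le C\sigma^2s$.*

**Remark.** Under (5), least squares with known $O$ and $S^*$ has Frobenius risk $\sigma^2s$. Theorem 3 matches it up to a constant, however large $d$ and $\varpi$ are. This is an oracle property for the risk; we do not claim equality with the oracle estimator. Condition (14) says that a competitor can miss true entries only by moving away from the truth or by using more coefficients. It adapts the degree of separation of Shen et al. (2012), and Corollary 1 below gives explicit sufficient conditions.

*Proof.* Choose a candidate $u$ in the class of $S^*$ with $\Delta^2(u,V^*X)\le s$, and put $\delta_v=\Delta(u,v)$. We claim that
$$\sum_{v=(S,V)}\exp\Big(\lambda\big[\ell(h(S)\wedge s)-\delta_v^2/8-\mathscr P(v)+\mathscr P(u)\big]\Big)\le e^{Cs}. \tag{15}$$

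First let $k=|S|>2s$. Then $H(k)\ge2s(\ell-\log2)\ge1.3H(s)$, so $\mathscr P(v)-\mathscr P(u)\ge KH(k)/5$. By Lemma 3, the supports of size $k$ contribute at most
$$e^{2H(k)+C_1k-\lambda KH(k)/5}\le e^{-k}.$$

Now let $k\le2s$. Put $j=\operatorname{miss}(S)$ and $i=k-s+j$, so that $h(S)=i+j$. After a row permutation, $S$ arises from $S^*$ by deleting $j$ entries and adding $i$ entries within a fixed set of at most $3(s\wedge\varpi)$ rows. Since $\binom Mi\le e^s(M/s)^i$, the number of classes with given $(i,j)$ is at most
$$2^s\binom{3(s\wedge\varpi)d}{i}\le e^{2s+i\ell}.$$
The bound $H(k)\ge k(\ell-\log2)$ gives
$$\mathscr P(v)-\mathscr P(u)\ge K\ell(i-j)-2Ks.$$
Also, $\delta_v^2\ge\Delta^2(v,V^*X)/2-s$, so (14) gives
$$\frac{\delta_v^2}{16}\ge\frac{K\ell}4(5j-4i)_+-\frac s{16}\ge\frac{2K\ell}9(5j-4i)-\frac s{16}.$$
These two lower bounds add up to at least $K\ell(i+j)/9-Cs$. Apply Lemma 3 to the remaining $\delta_v^2/16$. As $\lambda K\ge27$, the classes with given $(i,j)$ contribute at most $e^{Cs-(i+j)\ell}$. Summing proves (15).

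By (9), (15) and Markov's inequality, with probability at least $1-e^{-t}$, every candidate satisfies
$$T(u,v)-\mathscr P(v)+\mathscr P(u)\le x-\delta_v^2/8-\ell(h(S)\wedge s),$$
where $x=C(s+t)$. On this event,
$$\delta_{\hat u}^2/8+\ell(h(\hat S)\wedge s)-x\le\mathcal L(\hat u)\le\mathcal L(u)+1\le x+1.$$
This proves the first two claims. The last follows from Lemma 4 by integrating over $t$. □

Call a column of $V^*$ *private* if it has exactly one nonzero entry, and *shared* if it has more.

**Corollary 1.** *Assume (5). Suppose all nonzero entries of $V^*$ have modulus at least $a$, and those in shared columns have modulus at most $2a$. Suppose each row $i$ has $m_i\ge m\ge1$ private columns, and the shared columns meeting row $i$ contain at most $m_i/8$ nonzero entries in total. If*
$$a^2\ge C\kappa\frac{\sigma^2}n\Big(\ell+\frac\varpi m\Big),$$
*then $\frac1n\mathbb E\operatorname{dist}^2(\hat VX,V^*X)\le C\sigma^2s/n$.*

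*Proof.* The private columns give $V^*V^{*T}\succeq ma^2I$, so $q(V^*X)=0$ by (5). In view of Lemma 4 and (5), condition (14) follows once we show that, for all $V$ and $O$,
$$\operatorname{miss}(V)+4(s-\|V\|_0)\le55D^2/a^2,\qquad D=\|V-OV^*\|_F. \tag{16}$$

Call a private column $j$ of row $i$ *good* if $V_j$ has exactly one nonzero entry and $\|V_j-OV_j^*\|\le|V^*_{ij}|/2$. In that case $Oe_i$ lies within $30^\circ$ of a coordinate axis $\pi(i)$. This axis is unique, and different rows have different axes. Extend $\pi$ to a permutation, and let $\mu_j$ count the entries of column $j$ missed under this matching. The left side of (16) is at most the sum over columns of
$$\mu_j+4(\|V_j^*\|_0-\|V_j\|_0),$$
and each of these terms is at most $5\mu_j$.

Let $n_+$ count the private columns with $\|V_j\|_0\ge2$, and let $n_-$ count the other private columns that are not good. Then $n_-\le4D^2/a^2$, and private columns contribute at most $5n_--3n_+$. Call a row *clean* if at least three quarters of its private columns are good. Shared columns meeting an unclean row contribute at most $\frac52(n_++n_-)$. Together these contributions are at most $30D^2/a^2$.

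For a clean row, put $\epsilon_i=\min_\pm\|Oe_i\pm e_{\pi(i)}\|$. Each of its good columns has squared error at least $a^2\epsilon_i^2/2$, so $a^2\sum_{i\text{ clean}}m_i\epsilon_i^2\le8D^2/3$. If a shared column has support $I_j$ consisting of clean rows, then
$$a^2\mu_j\le2\|V_j-OV_j^*\|^2+8a^2|I_j|\sum_{i\in I_j}\epsilon_i^2 .$$
Summing over these columns and using the overlap assumption gives $\sum\mu_j\le5D^2/a^2$. This proves (16), and Theorem 3 applies. □

## 5. Optimization Algorithm and Its Limits

Criterion (7) searches over all supports. With a known rotation and an orthogonal design, thresholding would attain the optimal rate. We show that an unknown rotation creates a computational gap, under the following conjecture (Brennan & Bresler, 2020).

**Bipartite planted clique conjecture.** Let $\varpi$ and $d$ be polynomially related, $k_1=o(\sqrt\varpi)$ and $k_2=o(\sqrt d)$. No randomized polynomial-time test distinguishes, with errors tending to zero, a uniform $\varpi\times d$ binary matrix from one with a randomly placed $k_1\times k_2$ block of ones.

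We use the computational model customary for such reductions, which allows real arithmetic and Gaussian sampling.

**Theorem 4.** *Let $XX^T=nI$ and $2\le\varpi\le d$. Consider matrices $V^*$ with at most $s$ nonzero entries and no shared columns.*

*(i) A polynomial-time estimator $\tilde V$ satisfies, with probability at least $1-1/d$,*
$$\operatorname{dist}^2(\tilde VX,V^*X)\le C\sigma^2s\big(\log d+\sqrt{\varpi\log d}\big).$$

*(ii) Assume the conjecture. Let $s=\varpi^2$, $n=d=\varpi^5$ and $X=\sqrt nI$. For any fixed $\epsilon\in(0,1/2)$, no polynomial-time estimator has maximal risk $\mathcal O(\sigma^2s\varpi^{1/2-\epsilon})$ over this class and all rotations, as $\varpi\to\infty$.*

**Remark.** For the parameters in (ii), Theorem 2 gives risk $\mathcal O(\sigma^2s\log d)$. The rotation is then statistically free, but computationally costs almost $\sqrt\varpi$. Both proofs use standard devices: thresholded inner products (Arora et al., 2014) and the reduction of Ma & Wu (2015).

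*Proof.* Put $\theta=\sqrt nV^*$. Then $\bar G=XGX^T/n$ is the Gram matrix of $\theta$ plus standard Gaussian noise.

(i) Let $\tau=\log d+\sqrt{\varpi\log d}$. Gaussian and Bernstein tail bounds show that, with probability at least $1-1/d$, for all $i,j$,
$$|\bar G_{ij}-\varpi\mathbb I(i=j)-\langle\theta_i,\theta_j\rangle|\le C\big(\tau+\sqrt\tau(\|\theta_i\|+\|\theta_j\|)\big).$$
Hence $b_j=(\bar G_{jj}-\varpi)_+^{1/2}$ satisfies $|b_j-\|\theta_j\||\le C\sqrt\tau$.

Retain the columns with $b_j\ge C'\sqrt\tau$, for a large constant $C'$. No zero column is retained. Two retained columns belong to the same row exactly when $|\bar G_{ij}|\ge b_ib_j/2$, and the sign of $\bar G_{ij}$ is then their relative sign. Assign each group to its own row, with entries $\pm b_j/\sqrt n$. After a signed row permutation, each active column, whether retained or not, contributes at most $C\tau$ to the squared loss.

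(ii) Take $k_1=\lceil\varpi^{(1-\epsilon)/2}\rceil$, $k_2=s$ and $\mu=1/(10\sqrt{\log d})$. Let $\phi$ be the standard normal density. Let $p_1$ be the density of $N(\mu,1)$ conditioned on $|x|\le3\sqrt{\log d}$. For large $d$ we have $p_1\le2\phi$, so $p_0=2\phi-p_1$ is also a density. Replace each bit $b$ of the input by an independent draw from $p_b$, using rejection sampling.

The null input becomes pure Gaussian noise. The planted input becomes, up to $o(1)$ in total variation, Gaussian noise plus a block with entries $\mu$. This block is a rotation of a matrix with one nonzero row and $s$ nonzero entries. Its squared norm is $\mu^2k_1s$, which is of larger order than $s\varpi^{1/2-\epsilon}$.

Suppose an estimator had the stated risk. Comparing the Frobenius norm of its fitted embedding with $\mu\sqrt{k_1s}/2$ would, by Markov's inequality, distinguish the two inputs with vanishing error. This contradicts the conjecture. □

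## 6. Conclusion

Entrywise sparsity in SLEEC is meaningful only up to a rotation. In the Gaussian model with known noise level, we have determined the resulting minimax rate under restricted isometry, with an upper bound valid for every design. The same estimator attains the risk of an oracle that knows the support and the rotation, up to a constant, when the signal is strong and identifiable.

Two questions remain open. We do not know whether the polynomial-time rate of Theorem 4(i) extends to arbitrary overlapping supports. We also lack matching divergence bounds when the rank is close to $\varpi$.
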